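# The Critical Fairness Index of a Rate Table in Multi-Tier Multi-Rate Spatial Aloha Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which tables of signal-to-interference ratio (SIR) thresholds and rates give every multi-tier spatial Aloha network a unique α-fair operating point. The model is the interference-limited Poisson bipolar network with Rayleigh fading, power-law pathloss, and arbitrary positive lower and upper bounds on the transmission probabilities. For α > 0 and a fixed pathloss exponent, each table has a critical index $\alpha_c\in[1,\infty]$, given by a semi-infinite linear program in three variables. If $\alpha\ge\alpha_c$, every network has exactly one Karush-Kuhn-Tucker (KKT) point. If $\alpha<\alpha_c$, some network has two optima and some network has a non-global local optimum. We find the exact threshold spreads that guarantee uniqueness for all rates, and show that proportional fairness has a critical pathloss exponent. For the Shannon curve quantized in small equal rate steps above a fixed lowest rate, we find the asymptotic top rate at which proportional fairness loses uniqueness. Finally, the five-level LTE table used by Xu, Liang, Boudreau, and Seyedmehdi gives a unique KKT point in every network whenever α ≥ 1 and the pathloss exponent is at least 3.**

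***Index Terms*—Spatial Aloha networks, α-fairness, rate adaptation, hidden convexity, global optimality.**

## I. Introduction

In spatial Aloha, randomly placed links share a channel by transmitting with prescribed probabilities. Xu, Liang, Boudreau, and Seyedmehdi [1] studied the α-fair choice of these probabilities when there are $N$ tiers of links and $L$ rates, with SIR thresholds $T_1<\dots<T_L$. Their algorithm, Minorize-Maximization with Tier Separation (MMTS), converges to the value of a KKT point.

For $\alpha\ge1$, they proved global optimality in two cases. One is $L=1$. The other is $\alpha=1$ with $T_L/T_1<(1+N^{-2})^{\gamma/4}$, where $\gamma$ is the pathloss exponent. For their default parameters this requires $T_L/T_1<1.01$, whereas their table has $T_L/T_1\approx475$. Their experiments nevertheless suggested a single KKT point at $\alpha=1$ and $\alpha=2$.

A rate table is fixed by a standard before the network is known. We therefore ask a question about the table itself: *which tables make the α-fair operating point unique in every network?* We answer it in the model of [1] for all $\alpha>0$.

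- Uniqueness in every network holds exactly when $\alpha\ge\alpha_c$, where $\alpha_c$ depends only on the table and on $\gamma$. It is equivalent to a hidden concavity shared by all networks, and to global optimality of MMTS in all networks from all initial points.
- We find the largest $T_L/T_1$ that guarantees uniqueness whatever the rates. We do this for each $\alpha\ge1$ with $N$ unrestricted, and for each $N$ at $\alpha=1$.
- The property $\alpha_c=1$ is preserved when $\gamma$ increases.
- For the Shannon curve quantized in steps of $h$ nats above a fixed lowest rate, $\alpha_c=1$ holds up to a top rate of order $h^{3/2}e^{\pi^2\gamma/(2h)}$ as $h\to0$, and fails beyond it. We give the exact constant.
- The default table of [1] has $\alpha_c=1$ for every $\gamma\ge3$.

Section II reviews earlier work and Section III fixes the model. Section IV studies the utility at a fixed load. Sections V and VI contain the main theorems, Section VII treats the table of [1], and Section VIII concludes. Longer proofs are in the appendices.

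## II. Related Works

### A. Fairness in Random Access Networks

Spatial Aloha was introduced in [2]. With a single rate, fair random access is often a convex problem in suitable variables. This is known for the protocol model [3], for proportional fairness under Rayleigh fading [4], and for 802.11 [5]. In power control, uniqueness has been derived from log-convexity of the utility set [6], and [7] gives sufficient conditions for convex rate regions.

The closest results that we know are Theorems 7, 9, and 10 of [1], all of which are sufficient conditions. None covers $\alpha>1$ with $L>1$. Our criterion is necessary and sufficient, and it covers tables for which log-throughput is not concave in the log-probabilities.

### B. Mathematical Tools

Fixing an aggregate variable is a standard device in low-rank nonconvex optimization [8]. The question of when single-peakedness survives summation is studied in economics [9], and our separation argument is in that spirit. The pathloss theorem combines the self-decomposability of the Gumbel law [10] with the closure of increasing failure rate laws under convolution [11]. We prove the cases that we need. The oscillation behind the quantization theorem is familiar from the Mellin analysis of harmonic sums [12].

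## III. System Model and Problem Formulation

### A. Rate Tables and Networks

A *table* consists of thresholds $0<T_1<\dots<T_L$ and rates $0=r_0<r_1<\dots<r_L$. For $\gamma>2$, put $\delta=2/\gamma$, $\tau_l=T_l^\delta$, $a_l=r_l-r_{l-1}$, and

$$F(s)=\sum_{l=1}^La_le^{-s\tau_l}.$$

A *network* consists of $N\ge1$ independent Poisson bipolar tiers. Tier $n$ has intensity $\lambda_n$, power $P_n$, link distance $R_n$, and bounds $0<p_{n,\min}<p_{n,\max}\le1$ on its transmission probability $p_n$. Under Rayleigh fading and without noise, its throughput per unit area is [1, eq. (9)]

$$\theta_n=d_nx_nF(b_nS),\qquad x_n=\lambda_nP_n^\delta p_n,\qquad S=\sum_nx_n, \tag{1}$$

where $d_n=P_n^{-\delta}$ and $b_n=\pi\Gamma(1-\delta)\Gamma(1+\delta)R_n^2P_n^{-\delta}$. We call $S$ the *load*.

The vector $\mathbf x$ ranges over a box $\mathcal B=\prod_n[\underline x_n,\overline x_n]$. Any positive $d_n,b_n$ arise from suitable $P_n,R_n$, and $\lambda_n$ then rescales the $n$th side of $\mathcal B$ freely.

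### B. Problem Statement

For $\alpha>0$, the problem of [1] is

$$\max_{\mathbf x\in\mathcal B}\ U(\mathbf x),\qquad U=\sum_n\frac{\theta_n^{1-\alpha}}{1-\alpha},$$

with $U=\sum_n\log\theta_n$ when $\alpha=1$. For a given $\gamma$, we call a table **α-regular** if the maximizer is unique in every network. The probability bounds are part of the network.

The table enters our results through

$$\eta(s)=-s(\log F)'(s),\qquad \sigma(s)=s^2(\log F)''(s).$$

These are the mean and variance of a random variable that equals $s\tau_l$ with probability $a_le^{-s\tau_l}/F(s)$. Since $s\tau_1\le\eta(s)\le s\tau_L$, the continuous function $\eta$ takes every positive value. We also write

$$\beta=\alpha-1,\qquad Q(s,z)=\beta\,(z-\eta(s))^2+z^2-\sigma(s).$$

## IV. Utility at a Fixed Load

On each slice $\sum_nx_n=S$ of $\mathcal B$, the utility is strictly concave. Let $\mathbf x(S)$ be its maximizer, and let $V(S)=U(\mathbf x(S))$ on the load range $[S_-,S_+]$. Along this curve, write $W_n=\theta_n^{1-\alpha}$, $\eta_n=\eta(b_nS)$, and $z_n=Sx_n'/x_n$.

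**Lemma 1:** The load range splits into finitely many closed intervals, on each of which $\mathbf x(S)$ is analytic and $V'$ has finitely many zeros. Each interval has a set $\mathcal F$ of tiers such that $z_n=0$ for $n\notin\mathcal F$, and

$$SV'=\sum_nW_n(z_n-\eta_n),\qquad S^2V''=-\sum_nW_nQ(b_nS,z_n), \tag{2}$$

$$\sum_{n\in\mathcal F}W_n(z_n-1)\ge0. \tag{3}$$

At the junctions, $V'(S+)\le V'(S-)$. Every KKT point equals $\mathbf x(S)$ for some $S$ with $V'(S+)\le0\le V'(S-)$, omitting the undefined side at $S_\pm$.

*Proof:* See Appendix A. ∎

*Remark:* There are thus finitely many KKT points, so every local maximizer is strict. Moreover, if $gV'$ is nonincreasing for some continuous $g>0$, then the KKT point is unique. Indeed, $V'$ would vanish identically between the loads of two KKT points.

The next lemma builds a network from prescribed values of the terms in (2).

**Lemma 2:** Let $s_n>0$, $W_n>0$, and $z_n\in\mathbb R$ be given for $1\le n\le N$, with all $W_n=1$ if $\alpha=1$. Let $z_n=0$ outside a set $\mathcal F$, and suppose that

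$$\sum_nW_n(\eta(s_n)-z_n)=0,\qquad \sum_nW_nQ(s_n,z_n)<0. \tag{4}$$

Suppose also that $\sum_{n\in\mathcal F}W_n(z_n-1)$ is zero if $\mathcal F$ contains all tiers, and positive otherwise.

Then, for any prescribed probability bounds, some $N$-tier network has two strict local maximizers. By narrowing the bounds if necessary, one obtains a network with a non-global local maximizer, and also a network with two global maximizers.

*Proof:* See Appendix B. ∎

## V. The Critical Fairness Index

**Theorem 3:** Fix a table, $\gamma>2$, and $\alpha>0$. The following are equivalent.

1. The table is α-regular.
2. In every network, every local maximizer is global.
3. Every network has exactly one KKT point.
4. There is a $k\in\mathbb R$ such that $S^kV'(S)$ is nonincreasing in every network.
5. There are $k\in\mathbb R$ and $\mu\ge0$ such that, for all $s>0$ and $z\in\mathbb R$,

$$Q(s,z)+k(\eta(s)-z)\ge\mu(z-1),\qquad Q(s,0)+k\eta(s)\ge0. \tag{5}$$

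*Proof:* See Appendix C. ∎

*Remark:* Statement 4 says that $V$ is concave in $S^{1-k}/(1-k)$, or in $\log S$ if $k=1$. Hence uniqueness in all networks forces a single change of variable that makes every $V$ concave.

Minimizing over $z$ turns (5) into one inequality, required for all $s>0$:

$$\sigma\le\beta\eta^2+k\eta-\max\Big\{0,\ \frac{(2\beta\eta+k+\mu)^2}{4\alpha}-\mu\Big\}. \tag{6}$$

The constraints (5) are linear in $(\alpha,k,\mu)$. Define $\alpha_c$ as the infimum of $\alpha>0$ subject to (5) and $\mu\ge0$, with $\inf\emptyset=\infty$.

**Corollary 4:** For every table and every $\gamma>2$:

(a) $\alpha_c\ge1$, and for $\alpha>0$ the table is α-regular if and only if $\alpha\ge\alpha_c$.

(b) $\alpha_c=1$ if and only if $\sigma(s)\le\eta(s)$ for all $s>0$. Equivalently, $\log F(e^u)$ is concave in $u$.

(c) For $\alpha>0$, MMTS with exactly solved subproblems converges to the optimal value in every network and from every initial point if and only if $\alpha\ge\alpha_c$.

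*Proof:* (a) Since $Q$ is nondecreasing in $\alpha$, a solution of (5) remains one when $\alpha$ increases. Appendix C shows that failure of (5) is an open condition in $\alpha$. For $\alpha<1$, the right side of (6) tends to $-\infty$ as $s\to\infty$, while $\sigma\ge0$.

(b) Let $\alpha=1$. With $k=\mu=1$, (6) reads $\sigma\le\eta$. Conversely, letting $s\to0$ in (6) gives $(k+\mu)^2\le4\mu$. Hence $k\le2\sqrt\mu-\mu\le1$, and $\sigma\le k\eta\le\eta$. Finally, the second derivative of $\log F(e^u)$ is $\sigma-\eta$.

(c) MMTS converges to the objective value of a KKT point [1, Theorem 6], which gives sufficiency. Each step maximizes a strictly concave minorant of $U$ that is tight at the current point [1, Section V]. A local maximizer of $U$ maximizes its own minorant, so MMTS never leaves it. Statement 2 of Theorem 3 then gives necessity. ∎

## VI. Dependence on the Table and on the Pathloss

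### A. Spread of the SIR Thresholds

Put $\kappa=(T_L/T_1)^{2/\gamma}$ and $\rho=(\kappa-1)^2/(4\kappa)$.

**Theorem 5:** Fix $\gamma>2$ and the thresholds.

(a) For $\alpha\ge1$, the table is α-regular for every choice of rates if and only if $\rho\le1-1/\alpha$. Thus, when $\kappa<3+2\sqrt2$,

$$\sup_{\text{rates}}\alpha_c=\frac{4\kappa}{6\kappa-\kappa^2-1}.$$

When $\kappa>3+2\sqrt2$, some choice of rates has $\alpha_c=\infty$.

(b) Let $\alpha=1$ and fix $N$. If

$$\frac{T_L}{T_1}\le\left(\frac{\sqrt{N+1}+1}{\sqrt{N+1}-1}\right)^{\gamma/2}, \tag{7}$$

then every $N$-tier network has a unique KKT point, for every choice of rates. Otherwise, for some rates, some $N$-tier network has two global maximizers.

*Proof:* See Appendix D. ∎

*Remark:* Part (b) is the sharp form of [1, Theorem 9]. For large $N$, it raises the admissible value of $\log(T_L/T_1)$ from about $\gamma/(4N^2)$ to about $\gamma/\sqrt N$. For $N=10$ and $\gamma=4$, the admissible ratio rises from $1.01$ to $3.47$. For $\alpha=2$ and $\gamma=4$, part (a) allows the ratio $13.9$ with any number of tiers.

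### B. Pathloss Exponent

**Theorem 6:** Every table has a critical exponent $\gamma_c\in[2,\infty)$ such that, for $\gamma>2$, we have $\alpha_c=1$ if and only if $\gamma\ge\gamma_c$.

*Proof:* See Appendix E. ∎

*Remark:* Checking $\sigma\le\eta$ at one exponent therefore settles all larger exponents, all $\alpha\ge1$, and all networks.

### C. Quantization of the Shannon Curve

Theorem 5 allows arbitrary rates, whereas practical rates roughly follow the Shannon curve. Measuring rates in nats, consider

$$r_l=r_1+(l-1)h,\qquad T_l=e^{r_l}-1,\qquad 1\le l\le L. \tag{8}$$

**Theorem 7:** Fix $\gamma>2$, $r_1>0$, and $\epsilon\in(0,1)$, and let

$$r^*(h)=\frac{h^{3/2}}{4\pi^2\sqrt{2\gamma}}\exp\Big(\frac{\pi^2\gamma}{2h}\Big).$$

There is an $h_0>0$ such that, for all $0<h<h_0$ and all $L$, the table (8) has

- $\alpha_c=1$ if $r_L\le(1-\epsilon)r^*(h)$;
- $\alpha_c>1$ if $r_L\ge(1+\epsilon)r^*(h)$.

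*Proof:* See Appendix F. ∎

*Remark:* However small the step, a long enough table gives some network two proportionally fair optima. The required length is exponential in $1/h$. The theorem is asymptotic, and we do not estimate $h_0$.

## VII. Evaluation for an LTE Table

The default table of [1] has thresholds $\{0.2025, 0.7494, 4.4926, 26.1397, 96.1391\}$ and rates $\{0.1523, 0.6016, 1.9141, 3.9023, 5.5547\}$.

**Theorem 8:** This table has $2<\gamma_c\le3$. Hence, for all $\gamma\ge3$ and $\alpha\ge1$, every network has a unique KKT point, and MMTS converges to the optimal value from every initial point.

*Proof:* See Appendix G. ∎

*Remark:* This proves the uniqueness suggested by the experiments of [1] for their default table and exponent $\gamma=4$. For exponents close to 2, the same table gives some network two proportionally fair optima.

## VIII. Conclusion

For $\alpha>0$, one number attached to the rate table and the pathloss exponent decides whether the α-fair point is unique in every multi-tier spatial Aloha network. The same number decides whether local optimality always implies global optimality. We have characterized it exactly and described its dependence on threshold spread, pathloss, and quantization. The criterion concerns all networks at once, so a particular network may still have a unique optimum when $\alpha<\alpha_c$.

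## Appendix A: Proof of Lemma 1

*Pieces.* Let $B_n(S)=(d_nF(b_nS))^{(1-\alpha)/\alpha}$. The optimality conditions on a slice say that, for some $t>0$, each $x_n$ is the projection of $tB_n$ onto $[\underline x_n,\overline x_n]$. We may assume that some $tB_n$ lies in its interval. Otherwise, move $t$ until one does, which leaves $\mathbf x$ unchanged.

A *pattern* assigns each tier to its lower bound, to its upper bound, or to a nonempty free set $\mathcal F$. If $S_0$ is the load of the bound tiers, the pattern determines $t=(S-S_0)/\sum_{n\in\mathcal F}B_n$. It is valid where finitely many weak inequalities hold between functions analytic on $(0,\infty)$. Its validity set in $[S_-,S_+]$ is therefore a finite union of closed intervals and points. There are finitely many patterns, so we obtain the stated decomposition.

For each pattern, the resulting formula for $V$ is analytic on $(S_0,\infty)$, and all its throughputs tend to zero as $S\to\infty$. The formula is thus nonconstant, so $V'$ has finitely many zeros on each piece.

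*Derivatives.* Along any smooth curve parametrized by its load, (1) gives

$$S(\log\theta_n)'=z_n-\eta_n,\qquad S^2(\log\theta_n)''=\frac{S^2x_n''}{x_n}-z_n^2+\sigma(b_nS).$$

Therefore

$$SU'=\sum_nW_n(z_n-\eta_n),\qquad S^2U''=-\sum_nW_nQ(b_nS,z_n)+S^2\sum_n\frac{W_n}{x_n}x_n''. \tag{9}$$

On a piece, $W_n/x_n=\nu:=t^{-\alpha}$ for free tiers, and the other coordinates are constant. Since $\sum_nx_n''=0$, the last sum vanishes, which gives (2). Since $\sum_nx_n'=1$, the left side of (3) equals $\nu(S-\sum_{\mathcal F}x_n)\ge0$.

*Junctions and KKT points.* Let $\Phi(\mathbf x,S)$ be the utility with $S$ treated as an independent variable. Let $\nu$ be any multiplier of the slice constraint at a load $S^\circ$. Concavity gives $\Phi(\mathbf x(S),S^\circ)\le V(S^\circ)+\nu(S-S^\circ)$. By continuity of $\mathbf x(S)$,

$$V(S)\le V(S^\circ)+(\nu+\Phi_S)(S-S^\circ)+o(|S-S^\circ|),$$

where $\Phi_S$ is evaluated at $(\mathbf x(S^\circ),S^\circ)$. Hence $V'(S^\circ+)\le\nu+\Phi_S\le V'(S^\circ-)$. Finally, $\partial U/\partial x_n=\Phi_{x_n}+\Phi_S$, so the KKT conditions for $U$ are the slice conditions with $\nu=-\Phi_S$.

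## Appendix B: Proof of Lemma 2

*Two local maximizers.* Put $\nu=\sum_nW_n\eta(s_n)=\sum_{\mathcal F}W_nz_n>0$, and set $x_n=W_n/\nu$ for $n\in\mathcal F$. Then

$$1-\sum_{\mathcal F}x_n=\nu^{-1}\sum_{\mathcal F}W_n(z_n-1).$$

By hypothesis, we can give the remaining tiers, if any, positive loads so that $S=1$.

Take $b_n=s_n$, and choose $d_n$ so that $\theta_n^{1-\alpha}=W_n$. For $n\in\mathcal F$, choose $\lambda_n$ so that $x_n$ is interior to its interval. For $n\notin\mathcal F$, choose $\lambda_n$ so that $x_n$ is the upper bound if $W_n\ge\nu x_n$, and the lower bound otherwise. The slice conditions hold, so this point is $\mathbf x(1)$.

The line with coordinates $x_n(1+tz_n)$ is feasible for small $|t|$ and has load $1+t$. By (4) and (9), $U$ has a strict local minimum along it at $t=0$. Hence $V$ has a strict local minimum at the interior load $1$. The maxima of $V$ on $[S_-,1]$ and on $[1,S_+]$ are attained away from $1$. They give two local maximizers $\mathbf x^1,\mathbf x^2$ of $U$, which are strict by Lemma 1. Label them so that $U(\mathbf x^1)\ge U(\mathbf x^2)$.

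*A non-global maximizer.* Take a small closed ball about $\mathbf x^2$ in which it is the only feasible maximizer. Choose a coordinate in which $\mathbf x^1$ and $\mathbf x^2$ differ. Move one bound on that coordinate so that $\mathbf x^2$ is barely excluded and $\mathbf x^1$ is retained. By continuity, the new maximum over the feasible part of the ball is attained off its boundary sphere. It is a local maximum, and its value is less than $U(\mathbf x^1)$.

*Two global maximizers.* Return to the original box, and let $\mathcal B_t=\mathbf x^2+t(\mathcal B-\mathbf x^2)$ for $0\le t\le1$. The set $\{\mathbf x\in\mathcal B\setminus\{\mathbf x^2\}:U(\mathbf x)\ge U(\mathbf x^2)\}$ is nonempty, and it is compact because $\mathbf x^2$ is strict. Let $t^*>0$ be the least $t$ for which $\mathcal B_t$ meets it. By continuity, $U\le U(\mathbf x^2)$ on $\mathcal B_{t^*}$. This box therefore has at least two global maximizers.

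## Appendix C: Proof of Theorem 3

Assume statement 5. On each piece, apply the first inequality of (5) to the tiers in $\mathcal F$, and the second to the others. By (2) and (3),

$$S^2V''+kSV'=-\sum_nW_n\big[Q(b_nS,z_n)+k(\eta_n-z_n)\big]\le-\mu\sum_{\mathcal F}W_n(z_n-1)\le0.$$

Since $V'$ jumps only downward, statement 4 follows. The remark after Lemma 1 gives $4\Rightarrow3$, and statement 3 implies statements 1 and 2.

It remains to show that statements 1 and 2 both fail when statement 5 fails. Let $\mathcal K\subset\mathbb R^3$ be the set of finite nonnegative combinations of

$$\mathbf f(s,z)=\big(\eta(s)-z,\ z-1,\ Q(s,z)\big),\qquad \mathbf g(s)=\big(\eta(s),\ 0,\ Q(s,0)\big),$$

with $s>0$ and $z\in\mathbb R$. Let $\mathcal O=\{(0,y,w):y>0,\ w<0\}$.

Suppose that these convex cones are disjoint. Then some nonzero vector $(k,-\mu,t)$ has nonnegative inner product with $\mathcal K$ and nonpositive inner product with $\mathcal O$. The latter forces $\mu,t\ge0$. If $t=0$, letting $z\to\pm\infty$ in $\mathbf f$ gives $k=-\mu$, while $\mathbf g$ gives $k\ge0$. The vector would then be zero. We may therefore normalize $t=1$, which yields (5).

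So if statement 5 fails, some finite positive combination lies in $\mathcal O$. It contains an $\mathbf f$ term, because its second coordinate is positive. Modify it in three steps:

1. Add a $\mathbf g$ term of small weight.
2. Perturb all weights slightly to positive rationals.
3. Restore the first coordinate to zero by slightly changing $z$ in one $\mathbf f$ term.

The two strict inequalities survive. Clearing denominators and repeating terms makes all weights equal to one. Lemma 2 now applies with $\mathcal F$ indexing the $\mathbf f$ terms, so statements 1 and 2 fail.

For a fixed combination, only the third coordinate depends on $\alpha$, and it does so continuously. Failure is therefore an open condition in $\alpha$.

## Appendix D: Proof of Theorem 5

A random variable in $[s\tau_1,s\tau_L]$ with mean $\eta$ has variance at most $(s\tau_L-\eta)(\eta-s\tau_1)$. Maximizing the ratio of this bound to $\eta^2$ gives the classical Kantorovich-type inequality

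$$\sigma\le\rho\eta^2. \tag{10}$$

*Sufficiency.* With $k=\mu=0$, (6) reads $\sigma\le q\eta^2$, where $q=1-1/\alpha$. Together with (10), this proves sufficiency in (a).

Condition (7) is equivalent to $\rho\le1/N$. At $\alpha=1$, (2), (10), and the Cauchy-Schwarz inequality then give

$$S^2V''\le\frac{(\sum\eta_n)^2-(\sum z_n)^2}{N}=-S^2c(S)V',\qquad c(S)=\frac{\sum\eta_n+\sum z_n}{NS}.$$

The function $c$ is bounded and piecewise continuous. Hence $e^{\int c}V'$ is nonincreasing, and the KKT point is unique.

*Nearly extremal rates.* Fix $0<\rho'<\rho$ and $H>0$. The law with masses $\kappa/(1+\kappa)$ at $\tau_1$ and $1/(1+\kappa)$ at $\tau_L$ has variance equal to $\rho$ times its squared mean. Choose a nearby law $(w_l)$ with all $w_l>0$. Set $s_1=H/\sum_lw_l\tau_l$ and $a_l=w_le^{s_1\tau_l}$. The resulting table satisfies

$$\eta(s_1)=H,\qquad \sigma(s_1)>\rho'H^2.$$

We apply Lemma 2 to such tables, with all tiers in $\mathcal F$.

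*Necessity in (b).* Take $\rho'>1/N$ and $H=N-(N-1)\epsilon$. Choose $\eta(s_n)=\epsilon$ for $n\ge2$, and let $W_n=z_n=1$ for all $n$. The equality in (4) holds, and $\sum_nQ(s_n,1)\le N-\rho'H^2<0$ for small $\epsilon>0$.

*Necessity in (a).* For $\alpha=1$, use (b) with $N>1/\rho$. For $\alpha>1$, take $\rho'>q$, $H>1$, and two tiers with

$$\eta(s_2)=\tfrac12,\qquad W_1=\frac1{2H-1}=1-W_2,\qquad z_n=1+q(\eta(s_n)-1).$$

Then $\sum W_n=\sum W_n\eta(s_n)=\sum W_nz_n=1$, and $\sum W_n(\eta(s_n)-1)^2=(H-1)/2$. Since $\beta(1-q)^2+q^2=q$,

$$\sum_nW_nQ(s_n,z_n)\le1+\frac{q(H-1)}2-\frac{\rho'H^2}{2H-1}.$$

This is negative for large $H$. It follows that $\sup\alpha_c=1/(1-\rho)$ when $\rho<1$, that is, when $\kappa<3+2\sqrt2$.

If $\rho>1$, take $\rho'>1$ and $N=H=W_1=z_1=1$. Then $Q(s_1,1)<1-\rho'<0$ for every $\alpha$, so $\alpha_c=\infty$.

## Appendix E: Proof of Theorem 6

Let $E$ be a unit exponential variable. Let $J$ be independent of it, with $\mathbb P(J=l)=a_l/r_L$. The variable $Y_\delta=\delta^{-1}\log E-\log T_J$ has survival function $F(e^{\delta u})/r_L$. By Corollary 4(b), $\alpha_c=1$ exactly when this function is log-concave.

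*Factorization.* Let $0<\delta'<\delta$ and $\vartheta=\delta'/\delta$. The characteristic function of $\log E$ is $\Gamma(1+it)$. The Weierstrass product gives real constants $c_m$ such that

$$\frac{\Gamma(1+it/\delta')}{\Gamma(1+it/\delta)}=\lim_{m\to\infty}e^{itc_m}\prod_{j=1}^m\Big(\vartheta+\frac{1-\vartheta}{1+it/(\delta'j)}\Big).$$

Thus $Y_{\delta'}$ is the limit in law of $Y_\delta+c_m-\sum_{j\le m}Z_j$, with independent summands. Here $Z_j$ is zero with probability $\vartheta$, and is otherwise exponential with rate $\delta'j$.

*One factor preserves log-concavity.* Let $G$ be a smooth, positive, log-concave survival function, and let $c=\delta'j$. Subtracting $Z_j$ replaces $G$ by

$$\tilde G=\vartheta G+(1-\vartheta)H,\qquad H(u)=\int_0^\infty G(u+y)\,ce^{-cy}\,dy.$$

Fix $u$, and put $g=-G'(u)/G(u)\ge0$ and $w=c/(c+g)$. Log-concavity gives $G(u+y)\le G(u)e^{-gy}$ and $G''(u)\le g^2G(u)$. Hence, at $u$,

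$$H\le wG,\qquad H'=c(H-G)\le-gwG,\qquad H''=c(H'-G')\le g^2wG.$$

With $A=(\vartheta+(1-\vartheta)w)G(u)$, we obtain $0<\tilde G\le A$, $\tilde G'\le-gA$, and $\tilde G''\le g^2A$. Therefore $\tilde G\tilde G''\le(\tilde G')^2$.

Log-concavity also survives shifts and pointwise limits. So the set of $\gamma>2$ with $\alpha_c=1$ is upward closed. It is also closed in $(2,\infty)$, again by pointwise limits.

*The set is nonempty.* Put $\Delta_l=\tau_l-\tau_1$. Bounding the variance by the second moment about $s\tau_1$ gives

$$\sigma(s)\le\sum_{l\ge2}\frac{a_l}{a_1}(s\Delta_l)^2e^{-s\Delta_l}. \tag{11}$$

The right side is at most $s\sum_la_l\Delta_l/a_1$. As $\gamma\to\infty$, we have $\Delta_l\to0$ and $\tau_1\to1$. For large $\gamma$, therefore, $\sigma\le s\tau_1\le\eta$ for all $s$.

## Appendix F: Proof of Theorem 7

Let $h\le1$. Implied constants depend only on $\gamma$ and $r_1$. Extend (8) to all $l\ge1$, so that $a_1=r_1$ and $a_l=h$ for $l\ge2$. Put

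$$X_l=s\tau_l,\qquad M_j=\sum_{l\le L}a_lX_l^je^{-X_l},\qquad \phi(x)=x(x-1)e^{-x}.$$

The inequality $\sigma(s)\le\eta(s)$ is equivalent to

$$M_0D\le M_1^2,\qquad D=\sum_{l\le L}a_l\phi(X_l). \tag{12}$$

The increments of $\log X_l$ lie between $\delta h$ and $\delta h/(1-e^{-r_1})$. In particular $X_{m+j}\ge X_m(1+\delta hj)$, so

$$h\sum_{l>m}e^{-(X_l-X_m)/2}\le\frac2{\delta X_m}. \tag{13}$$

For $X_L\ge1$, extending the sums $D$ and $M_1$ to infinity therefore changes them by $O(e^{-X_L/2})$. Also $M_0\le r_L$, and $M_0=O(1+\log(1/s))$ for $s\le1$.

*Step 1: the infinite sums.* Let $\psi$ be $\phi$ or $xe^{-x}$. Both are Lipschitz on $[0,\infty)$ and vanish at zero. Put $\tilde X_l=se^{\delta(r_1+(l-1)h)}$ for $l\in\mathbb Z$. For $l\ge1$, we have $0\le\tilde X_l-X_l\le se^{-(1-\delta)r_l}$. Summing geometric series gives

$$\sum_{l\ge1}a_l\psi(X_l)=h\sum_{l\in\mathbb Z}\psi(\tilde X_l)+O(s).$$

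Let $\omega=2\pi/(\delta h)$. By Poisson summation, the main term equals $\delta^{-1}\sum_{j\in\mathbb Z}\hat\psi(ij\omega)\tilde X_1^{-ij\omega}$, where $\hat\psi$ is the Mellin transform. This transform is $z\Gamma(1+z)$ for $\phi$, and $\Gamma(1+z)$ for $xe^{-x}$. Using $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, we obtain, as $h\to0$ and uniformly in $s$,

$$\sum_{l\ge1}a_lX_le^{-X_l}=\delta^{-1}+o(1)+O(s), \tag{14}$$

$$\sum_{l\ge1}a_l\phi(X_l)=A\big(\cos(\omega\log s+\varphi_h)+o(1)\big)+O(s). \tag{15}$$

Here $\varphi_h$ is a phase, and

$$A=2\delta^{-1}\omega\,|\Gamma(1+i\omega)|\sim\frac1{\delta^2r^*(h)}.$$

*Step 2: long tables.* Let $r_L\ge(1+\epsilon)r^*$. For small $h$, choose $s$ so that the cosine equals one and $h^{-2}\le X_L\le2h^{-2}$. Both $s$ and $e^{-X_L/2}$ are then $o(A)$. Hence $D\sim A$ and $M_1\to1/\delta$. Moreover,

$$r_L-M_0\le\sum_{l\le L}a_l\min(1,X_l)=O(\log(1/h)).$$

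Thus $M_0D\ge(1+\epsilon-o(1))/\delta^2$, and (12) fails for small $h$.

*Step 3: short tables.* Suppose that (12) fails along a sequence with $h\to0$ and $r_L\le(1-\epsilon)r^*$. Pass to a subsequence on which $s$, $r_L$, and $X_L$ have limits, possibly infinite. Failure requires $D>0$, so $X_L>1$. There are three cases.

*Case 1: $s\to\infty$.* By (11) and (13), $\sigma=O(1/X_1)$, while $\eta\ge X_1\to\infty$. This is a contradiction.

*Case 2: $s\to0$.* If $X_L$ stays bounded, then $h\sum_{l>L}\phi(X_l)$ is bounded away from zero. Indeed, its terms are positive, and order $1/h$ of the points $X_l$ lie in $[X_L+1,X_L+2]$. The full sum (15) tends to zero, so $D<0$ eventually, a contradiction.

If $X_L\to\infty$, then $M_1\to1/\delta$ by (14), and $D$ is at most the full sum (15). Since $sM_0\to0$,

$$M_0D\le r_LA(1+o(1))+o(1)\le(1-\epsilon+o(1))/\delta^2.$$

So (12) holds eventually, again a contradiction.

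*Case 3: $s$ has a finite positive limit.* Denote the limit by $s$ again, and let $r_L\to\bar r\in[r_1,\infty]$. The $M_j$ are Riemann sums whose tails are uniformly small by (13). Hence $\eta$ and $\sigma$ converge to the corresponding quantities $\bar\eta,\bar\sigma$ of

$$\bar F(s)=s\int_{\tau_1}^\infty R(\tau)e^{-s\tau}d\tau,\qquad R(\tau)=\min\{\log(1+\tau^{1/\delta}),\bar r\}.$$

Let $Y$ have density $f(y)\propto R(y/s)e^{-y}$ on $y\ge y_1=s\tau_1$, and let $m$ be its mean. Then $\bar\eta=m-1$ and $\bar\sigma=\operatorname{Var}Y-1$.

The elasticity $\chi(y)=d\log R(y/s)/d\log y$ equals $(1-e^{-R})/(\delta R)$ below the cap and zero above it. It is therefore nonincreasing, and $\operatorname{Cov}(Y,\chi(Y))\le0$. Integrating the derivative of $(y-m)yf(y)$ over $[y_1,\infty)$ gives

$$\bar\eta-\bar\sigma=(m-y_1)y_1f(y_1)-\operatorname{Cov}(Y,\chi(Y))>0.$$

This contradiction completes the proof, by Corollary 4(b).

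## Appendix G: Proof of Theorem 8

Write $m(s)=\eta(s)/s$ and $v(s)=\sigma(s)/s^2$. These are the mean and variance of $\tau_l$ under the weights $a_le^{-s\tau_l}$. We show that $sv\le m$ at $\gamma=3$, where

$$\tau\approx(0.344839,\ 0.825042,\ 2.722692,\ 8.80779,\ 20.98618).$$

Direct evaluation of the five-term sums gives Table I, with errors below $0.002$.

**TABLE I: Mean and variance at $\gamma=3$**

| $s_i$ | $m_i$ | $v_i$ | $s_i$ | $m_i$ | $v_i$ |
|---|---|---|---|---|---|
| 0 | 10.115 | 58.278 | 0.62 | 1.554 | 1.710 |
| 0.08 | 6.311 | 35.688 | 0.88 | 1.224 | 0.976 |
| 0.16 | 4.234 | 18.133 | 1.2 | 0.973 | 0.628 |
| 0.22 | 3.368 | 11.403 | 1.5 | 0.818 | 0.414 |
| 0.29 | 2.731 | 7.249 | 1.9 | 0.693 | 0.232 |
| 0.37 | 2.263 | 4.697 | 2.9 | 0.559 | 0.080 |
| 0.47 | 1.890 | 2.954 | 5 | 0.446 | 0.039 |

Allowing for these errors, all consecutive grid points satisfy

$$s_{i+1}v_i<m_i,\qquad s_{i+1}\big(v_{i+1}+(m_i-m_{i+1})^2\big)<m_{i+1}. \tag{16}$$

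To pass from the grid to the intervals, define

$$g_i(s)=\sum_la_le^{-s\tau_l}\big[\tau_l-s_{i+1}(\tau_l-m_i)^2\big]=F(s)\Big[m-s_{i+1}\big(v+(m-m_i)^2\big)\Big].$$

By (16), $g_i$ is positive at $s_i$ and at $s_{i+1}$. An exponential sum has at most as many real zeros, counted with multiplicity, as its ordered coefficients have sign changes [13, Part V]. Here the signs are those of a concave quadratic at increasing points. There are thus at most two changes, and two changes force the pattern $-,+,-$.

If $g_i$ vanished between $s_i$ and $s_{i+1}$, it would have at least two zeros there, counted with multiplicity. The sign pattern would then make $g_i$ negative for large $s$, producing a third zero. Hence $g_i>0$ on the whole interval, and $sv\le s_{i+1}v<m$ there.

For $s\ge5$, (11) gives

$$sv\le s\sum_{l\ge2}\frac{a_l}{a_1}\Delta_l^2e^{-s\Delta_l}.$$

This bound decreases in $s$, because $5\Delta_2>1$. At $s=5$ it is below $0.32<\tau_1\le m$. Therefore $\alpha_c=1$ at $\gamma=3$, and Theorem 6 gives $\gamma_c\le3$.

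Finally, at $\delta=1$ and $s=0.8$, evaluation gives $m<0.91$ and $sv>1.03$. By continuity, $\sigma(0.8)>\eta(0.8)$ for all $\gamma$ sufficiently close to 2. Hence $\gamma_c>2$.

## References

[1] Y. Xu, B. Liang, G. Boudreau, and S. H. Seyedmehdi, "Maximizing spatial α-fairness in multi-tier multi-rate spatial Aloha networks," *IEEE Trans. on Communications*, 2019.

[2] F. Baccelli, B. Błaszczyszyn, and P. Mühlethaler, "An Aloha protocol for multihop mobile wireless networks," *IEEE Trans. on Information Theory*, vol. 52, no. 2, pp. 421–436, 2006.

[3] J. W. Lee, M. Chiang, and A. R. Calderbank, "Utility-optimal random-access control," *IEEE Trans. on Wireless Communications*, vol. 6, no. 7, pp. 2741–2751, 2007.

[4] F. Baccelli and C. Singh, "Adaptive spatial Aloha, fairness and stochastic geometry," arXiv:1303.1354, 2013.

[5] D. J. Leith, V. G. Subramanian, and K. R. Duffy, "Log-convexity of rate region in 802.11e WLANs," *IEEE Communications Letters*, vol. 14, no. 1, 2010.

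[6] H. Boche and M. Schubert, "Nash bargaining and proportional fairness for wireless systems," *IEEE/ACM Trans. on Networking*, vol. 17, no. 5, pp. 1453–1466, 2009.

[7] R. L. G. Cavalcante, T. Piotrowski, and S. Stanczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

[8] H. Konno, P. T. Thach, and H. Tuy, *Optimization on Low Rank Nonconvex Structures*. Kluwer, 1997.

[9] J. K.-H. Quah and B. Strulovici, "Aggregating the single crossing property," *Econometrica*, vol. 80, no. 5, 2012.

[10] F. W. Steutel and K. van Harn, *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, 2004.

[11] R. E. Barlow, A. W. Marshall, and F. Proschan, "Properties of probability distributions with monotone hazard rate," *Annals of Mathematical Statistics*, vol. 34, pp. 375–389, 1963.

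[12] P. Flajolet, X. Gourdon, and P. Dumas, "Mellin transforms and asymptotics: Harmonic sums," *Theoretical Computer Science*, vol. 144, pp. 3–58, 1995.

[13] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.
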